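\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sharp Kernel Comparison and Mutual Information along\\
Fokker-Planck Flows with Convex Schr\"odinger Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Fokker-Planck flows whose Schr\"odinger potential
$c=\frac14\norm{\nabla V}^2-\frac12\Delta V$ is convex, without assuming that the initial distribution is log-concave. On a convex domain of finite diameter $D$, with Dirichlet conditions for the Schr\"odinger equation, we prove that every cross-ratio of the transition kernel is at most the corresponding cross-ratio for an interval of length $D$ with no potential. The inequality is sharp at every time and in every dimension, and its large-time limit gives the fundamental gap theorem of Andrews and Clutterbuck. We also prove that every initial distribution becomes $\frac V2$-relatively log-concave by the time $\tau_*D^2$, where $\tau_*=0.041660\ldots<\frac1{24}$ is optimal. Mutual information is convex from that time on. On $\R^N$ it is convex after the time $d^2/8$ if the initial support has diameter $d$. Finally, for given $D$ and $t$, we determine the largest possible contraction coefficient of relative entropy among these channels.
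\end{abstract}

\section{Introduction}

The Fokker-Planck (FP) flow $\partial_t\mu=\Delta\mu+\nabla\cdot(\mu\nabla V)$ describes the law of the Langevin diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,dW_t$. Wibisono, Jog and Loh \cite{WJL} treated the map $X_0\mapsto X_t$ as a communication channel. Except for special potentials, its transition kernel has no closed form, and this is the main obstacle to understanding the mutual information $I(X_0;X_t)$.

For the heat flow and the Ornstein-Uhlenbeck (OU) flow, Wibisono and Jog \cite{WJheat,WJOU} used the Gaussian kernel to show that mutual information is convex in time for sufficiently log-concave inputs, and eventually convex for bounded ones. Zou, Fan, Gao and Wang \cite{ZFGW} found a class of non-Gaussian flows for which the first statement survives. The function $\gamma_t=e^{V/2}\mu_t$ solves an imaginary-time Schr\"odinger equation with potential $c=\frac14\norm{\nabla V}^2-\frac12\Delta V$. If $c$ is convex, on $\R^N$ or on a convex domain, then mutual information is convex from any time at which $\gamma_t$ is log-concave. They asked what happens when $\gamma_0$ is not log-concave, for instance when the input is only assumed to be bounded.

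Log-concavity of the kernel does not settle this. For a general input one must also know how the outputs of two different starting points are related. The relevant quantity is the \emph{cross-ratio} of the Schr\"odinger kernel $k_t$. It is the factor by which the posterior odds of two inputs $x,x'$ change when the observed output changes from $y'$ to $y$, and it does not depend on the input distribution.

Our first main result is a sharp bound on it. Let $c$ be convex on a bounded convex domain of diameter $D$, let $k_t$ be the Dirichlet kernel, and let $\bar k_t$ be the Dirichlet heat kernel of $(-D/2,D/2)$. Then, for all $t>0$,
\begin{equation}\label{eq:intro}
\frac{k_t(x,y)\,k_t(x',y')}{k_t(x,y')\,k_t(x',y)}
\leqslant\left(\frac{\bar k_t(\rho,\sigma)}{\bar k_t(\rho,-\sigma)}\right)^{2},
\qquad \rho=\frac{\norm{x-x'}}2,\quad \sigma=\frac{\norm{y-y'}}2 .
\end{equation}
Equality holds on the interval for symmetric pairs of points. Letting $t\to\infty$ shows that the spectral gap is at least $3\pi^2/D^2$, which is the fundamental gap theorem of Andrews and Clutterbuck \cite{AC}. Thus \eqref{eq:intro} is a pointwise, finite-time form of that theorem, and our proof does not use it.

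We then obtain two further results for convex $c$. First, on a bounded convex domain, $\gamma_t$ is log-concave for every input as soon as $t\geqslant\tau_*D^2$. The constant $\tau_*<1/24$ is determined by a zero of the Eisenstein series $E_2$ and is optimal in every dimension. Mutual information is convex from that time on. On $\R^N$ the same conclusions hold for $t\geqslant d^2/8$ when the input has support of diameter $d$, which answers the question of \cite{ZFGW} for bounded inputs. Second, among all these channels on domains of diameter $D$, the interval has the largest contraction coefficient for relative entropy.

The closest earlier work is \cite{AC}, where moduli of log-concavity and of continuity are propagated by two-point maximum principles. Probabilistic versions based on reflection coupling appear in \cite{GLL,Conforti}, and improved log-concavity of heat kernels in one variable in \cite{Ni,SW}. Ratio inequalities for heat kernels were used earlier to bound the gap under symmetry assumptions \cite{BM,Davis}. Uniform convergence of the normalized kernel was studied in \cite{DS,Smits}, and eventual log-concavity in \cite{LV03,LV08}. For contraction coefficients see \cite{PW}, and \cite{KO} for the heat flow. To our knowledge, the inequality \eqref{eq:intro}, the time $\tau_*D^2$ and the extremal contraction coefficient are new.

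The proof combines Borell's stochastic control approach to the Pr\'ekopa-Leindler inequality \cite{Borell}, reflection coupling \cite{LR}, and path switching in the spirit of Karlin and McGregor \cite{KM}. The new step is to exchange the half-distance between two coupled paths in $\R^N$ with a third, one-dimensional path. The exchange preserves Brownian noise and does not increase the total energy.

Section \ref{sec:flow} introduces the flow and its one-dimensional models. Section \ref{sec:tools} states the inequality that the flow preserves and recalls the information quantities. Section \ref{sec:main} contains the main results, and Section \ref{sec:discussion} discusses what remains open. The longer proofs are in the appendices.

\section{The FP Flow and Its One-Dimensional Models}\label{sec:flow}

Let $\Omega$ be either $\R^N$ or a bounded open convex subset of $\R^N$, and let $D\in(0,\infty]$ be its diameter. No smoothness of $\partial\Omega$ is required. For $V\in C^\infty(\Omega)$ put
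\[
\psi=e^{-V/2},\qquad \nu=\psi^2,\qquad
c=\frac{\Delta\psi}{\psi}=\frac14\norm{\nabla V}^2-\frac12\Delta V .
\]

\begin{assumption}\label{A1}
The function $\nu$ is a probability density, $c$ is bounded below, and the diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,dW_t$ stays in $\Omega$ for all time.
\end{assumption}

\begin{assumption}\label{A2}
The function $c$ is convex.
\end{assumption}

On a bounded $\Omega$, every smooth potential that is bounded below arises from Assumption \ref{A1} up to an additive constant: take $\psi$ to be its normalized Dirichlet ground state. Constant $c$ gives Brownian motion conditioned to stay in $\Omega$ forever.

In any dimension $n$ write $g_t(x)=(4\pi t)^{-n/2}e^{-\norm{x}^2/4t}$. For $x,y\in\Omega$, the Dirichlet kernel of $\partial_t\gamma=\Delta\gamma-c\gamma$ is given by the Feynman-Kac formula
\begin{equation}\label{eq:FK}
k_t(x,y)=g_t(x-y)\,\E\Big[\mathbf 1\{\xi([0,t])\subset\Omega\}\,e^{-\int_0^tc(\xi_u)du}\Big],
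\end{equation}
where $\xi$ is the bridge of $\sqrt2\,W$ from $x$ to $y$ in time $t$. This kernel is smooth, positive and symmetric. The transition law of the diffusion is
\[
P_t(x,dy)=p_t(x,y)\,\nu(y)\,dy,\qquad p_t(x,y)=\frac{k_t(x,y)}{\psi(x)\psi(y)} .
\]
In particular $p_t$ and $k_t$ have the same cross-ratios. If $X_0\sim\mu_0$, then $X_t$ has density $\mu_t=\psi\gamma_t$, where
\[
\gamma_t(y)=\int_\Omega k_t(x,y)\,\frac{\mu_0(dx)}{\psi(x)} .
\]

The next definition is the integrated form of the modulus of convexity in \cite{AC}. Throughout, $e$ and $e'$ denote unit vectors.

\begin{definition}\label{def:model}
A \emph{model} for $(\Omega,c)$ consists of a number $\ell\in[D/2,\infty]$ and a smooth even function $\bar c$ on $(-\ell,\ell)$, bounded below, such that for all $z$ and $e$ the function
\[
r\longmapsto c(z+re)+c(z-re)-2\bar c(r)
\]
is nondecreasing on $\{r\geqslant0: z\pm re\in\Omega\}$. We write $\bar k_t$ for the kernel \eqref{eq:FK} of $\bar c$ on $(-\ell,\ell)$, and
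\[
\Theta_t(\rho,\sigma)=2\log\frac{\bar k_t(\rho,\sigma)}{\bar k_t(\rho,-\sigma)} .
\]
\end{definition}

Under Assumption \ref{A2} two models are available. The \emph{line model} has $\ell=\infty$ and $\bar c=0$, so $\Theta_t(\rho,\sigma)=2\rho\sigma/t$. If $\Omega$ is bounded, the \emph{interval model} has $\ell=D/2$ and $\bar c=0$. With $\omega=\pi/D$, its FP flow has steady state $\bar\nu(r)=\frac2D\cos^2(\omega r)$, drift $-2\omega\tan(\omega r)$, and transition law $\bar P_t(r,ds)=\bar p_t(r,s)\bar\nu(s)ds$, where
\begin{equation}\label{eq:pbar}
\bar p_t(r,s)=\sum_{j\geqslant1}e^{-(j^2-1)\omega^2t}\,U_{j-1}(\sin\omega r)\,U_{j-1}(\sin\omega s)
\end{equation}
and the $U_j$ are the Chebyshev polynomials of the second kind. This is the latitude of Brownian motion on a round three-sphere, so $\bar p_t$ is continuous and positive on $[-\ell,\ell]^2$. For this model $\Theta_t(\rho,\sigma)=2\log(\bar p_t(\rho,\sigma)/\bar p_t(\rho,-\sigma))$, and we use this formula also when $\rho$ or $\sigma$ equals $\ell$.

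\section{Log-concavity and Information Quantities}\label{sec:tools}

\subsection{An Inequality Preserved by the Flow}

Following \cite{ZFGW}, we call $\mu_t$ \emph{$\frac V2$-relatively log-concave} if $\gamma_t$ is log-concave. We need a relation that involves two functions on $\R^N$ and one function on $\R$, which need not be even.

\begin{definition}
Let $a,b:\R^N\to[0,\infty)$ and $h:\R\to[0,\infty)$ be bounded Borel functions, none of which vanishes almost everywhere. We write $(a,b)\lhd h$ if, at all points,
\begin{align}
a(z+Re)\,b(z-Re)\,h(r)^2&\leqslant a(z+re)\,b(z-re)\,h(R)^2 &&\text{for }|r|\leqslant R,\tag{P1}\label{P1}\\
a(y)\,b(y')\,h(-\sigma)^2&\leqslant a(y')\,b(y)\,h(\sigma)^2 &&\text{for }\norm{y-y'}\leqslant2\sigma,\tag{P2}\label{P2}\\
h(-\sigma)&\leqslant h(\sigma) &&\text{for }\sigma\geqslant0.\tag{P3}\label{P3}
\end{align}
\end{definition}

For $a=b$ and even $h$, only \eqref{P1} has content, and it is the modulus of log-concavity of \cite{AC}. In general \eqref{P1} and \eqref{P2} are propagated together, each being used in the proof of the other.

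\begin{lemma}\label{lem:exchange}
If $(a,b)\lhd h$, then $(g_T*a,\,g_T*b)\lhd g_T*h$ for every $T>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:exchange}.
\end{proof}

\begin{lemma}\label{lem:trotter}
Let Assumption \ref{A1} hold and fix a model. Let $\lambda,\lambda'$ be nonzero finite measures on $\Omega$, and let $\bar\lambda$ be one on $(-\ell,\ell)$. Suppose that $(g_\delta*\lambda,\,g_\delta*\lambda')\lhd g_\delta*\bar\lambda$ for every $\delta>0$. Then for every $t>0$ the functions
\[
a=\int k_t(x,\cdot)\lambda(dx),\qquad b=\int k_t(x,\cdot)\lambda'(dx),\qquad h=\int\bar k_t(r,\cdot)\bar\lambda(dr)
\]
satisfy \eqref{P1} and \eqref{P2} whenever their arguments lie in $\Omega$ and $(-\ell,\ell)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

\subsection{Information Quantities}

We write $\KL$ for relative entropy, $\chi^2$ for the chi-square divergence, and $\osc f=\sup f-\inf f$. The information density, the mutual information and the mutual Fisher information are
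\[
\imath_t(x,y)=\log\frac{k_t(x,y)}{\psi(x)\gamma_t(y)},\qquad
I(X_0;X_t)=\E\,\imath_t(X_0,X_t),\qquad
J(t)=\E\norm{\nabla_y\imath_t(X_0,X_t)}^2 .
\]
The following bounds are classical. The first goes back to Birkhoff and Hopf \cite{Birkhoff,Hopf}, and the second is a form of Hoeffding's lemma.

\begin{lemma}\label{lem:tanh}
Let $P,Q$ be equivalent probability measures with $\osc\log\frac{dP}{dQ}\leqslant\Theta$. Then, for every bounded $f$,
\[
\Big|\int f\,dP-\int f\,dQ\Big|\leqslant\tanh(\Theta/4)\,\osc f,
\qquad\text{and}\qquad \KL(P\|Q)\leqslant\Theta^2/8 .
\]
\end{lemma}
\begin{proof}
For an event $A$ with $0<Q(A)<1$, write $2P(A)-1=\tanh v$ and $2Q(A)-1=\tanh v'$. The log-odds $2v$ and $2v'$ differ by at most $\Theta$. Hence $|P(A)-Q(A)|=\frac12|\tanh v-\tanh v'|\leqslant\tanh(\Theta/4)$, which gives the first bound. For the second, put $\Lambda(u)=\log\int(dP/dQ)^udQ$. Then $\Lambda''$ is a variance of $\log\frac{dP}{dQ}$, so $\Lambda''\leqslant\Theta^2/4$, and $\KL(P\|Q)=\int_0^1u\Lambda''(u)du$.
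\end{proof}

\section{Comparison Theorems and Convexity of Mutual Information}\label{sec:main}

\subsection{Comparison of Kernels}

\begin{theorem}\label{thm:kernel}
Let Assumption \ref{A1} hold, fix a model, and let $t>0$.
\begin{enumerate}
\item[(a)] If $x,x',y,y'\in\Omega$, $\norm{x-x'}\leqslant2\rho<2\ell$ and $\norm{y-y'}\leqslant2\sigma<2\ell$, then
\begin{equation}\label{eq:CR}
\log\frac{k_t(x,y)\,k_t(x',y')}{k_t(x,y')\,k_t(x',y)}\leqslant\Theta_t(\rho,\sigma).
\end{equation}
\item[(b)] If $R,R'\geqslant0$, $z\pm Re\in\Omega$ and $z'\pm R'e'\in\Omega$, then
\[
G(r,r')=\frac{k_t(z+re,\,z'+r'e')\;k_t(z-re,\,z'-r'e')}{\bar k_t(r,r')^2}
\]
attains its minimum over $[-R,R]\times[-R',R']$ at $(R,R')$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

For the interval model, \eqref{eq:CR} extends to $\rho,\sigma\leqslant\ell$ by continuity. It is an equality when $\Omega=(-\ell,\ell)$, $c$ is constant, $x=-x'=\rho$ and $y=-y'=\sigma$. Since kernels factorize on boxes, thin boxes show that it is sharp in every dimension. For convex $c$, the case $G(R,R')\leqslant G(0,0)$ of (b) refines the joint log-concavity of $k_t$ due to Brascamp and Lieb \cite{BL}.

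\begin{corollary}\label{cor:gap}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\Omega$ be bounded, and put
\[
\Theta_t^*=2\log\frac{\sum_{j\geqslant1}j^2e^{-j^2\pi^2t/D^2}}{\sum_{j\geqslant1}(-1)^{j-1}j^2e^{-j^2\pi^2t/D^2}},
\qquad\text{so that}\qquad \Theta_t^*\sim16\,e^{-3\pi^2t/D^2}\quad(t\to\infty).
\]
Then $|\log p_t(x,y)|\leqslant\Theta_t^*$ on $\Omega\times\Omega$, and $I(X_0;X_t)\leqslant(\Theta_t^*)^2/8$ for every input. Moreover, as first proved in \cite{AC}, the two lowest Dirichlet eigenvalues of $-\Delta+c$ differ by at least $3\pi^2/D^2$.
\end{corollary}
\begin{proof}
By \eqref{eq:pbar}, $\Theta_t^*=\Theta_t(\ell,\ell)$ for the interval model. Hence
\[
p_t(x,y)\,p_t(x',y')\leqslant e^{\Theta_t^*}\,p_t(x,y')\,p_t(x',y).
\]
Integrating in $(x',y')$ against $\nu\otimes\nu$ gives $p_t\leqslant e^{\Theta_t^*}$, and integrating in $(x',y)$ gives $p_t\geqslant e^{-\Theta_t^*}$. Integrating only in $x'$, against $\mu_0$, gives $\osc\imath_t(x,\cdot)\leqslant\Theta_t^*$, and Lemma \ref{lem:tanh} bounds the mutual information. Finally, the gap $\Gamma$ satisfies $e^{-\Gamma t}\leqslant\sup|p_t-1|\leqslant e^{\Theta_t^*}-1$, because $e^{-\Gamma t}$ is the norm of $P_t$ on the mean-zero functions in $L^2(\nu)$. Let $t\to\infty$.
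\end{proof}

\subsection{Convexity of Mutual Information without Log-concavity}

The least log-concave solution turns out to be the one-dimensional solution started from two symmetric point masses. For $v>0$ define
\[
\mathcal E(v)=E_2(iv)=1-24\sum_{n\geqslant1}\frac{n}{e^{2\pi nv}-1}.
\]
This function increases strictly from $-\infty$ to $1$. Let $\tau_*=0.041660\ldots$ be the solution of $\mathcal E(4\pi\tau_*)=0$.

\begin{theorem}\label{thm:logconcave}
Let Assumption \ref{A1} hold and let $t>0$.
\begin{enumerate}
\item[(a)] Fix a model. Let $\mu_0$ have compact support in $\Omega$ of diameter at most $2\rho<2\ell$, and put $\bar\gamma_t=\bar k_t(\rho,\cdot)+\bar k_t(-\rho,\cdot)$. Then
\begin{equation}\label{eq:modulus}
r\longmapsto\frac{\gamma_t(z+re)\,\gamma_t(z-re)}{\bar\gamma_t(r)^2}
\quad\text{is nonincreasing on }\{r\geqslant0:z\pm re\in\Omega\}.
\end{equation}
In particular, $-\nabla^2\log\gamma_t\succeq-\big(\bar\gamma_t''(0)/\bar\gamma_t(0)\big)\Id$.
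\item[(b)] If Assumption \ref{A2} holds and the support of $\mu_0$ has diameter $d<\infty$, then
\[
-\nabla^2\log\gamma_t\succeq\Big(\frac1{2t}-\frac{d^2}{16t^2}\Big)\Id .
\]
\item[(c)] If Assumption \ref{A2} holds and $\Omega$ is bounded, then for every $\mu_0$
\begin{equation}\label{eq:E2}
-\nabla^2\log\gamma_t\succeq\frac{\pi^2}{D^2}\,\mathcal E\Big(\frac{4\pi t}{D^2}\Big)\Id .
\end{equation}
For each $N$, $D$ and $t$ this constant is the best possible. Thus $\tau_*D^2$ is the earliest time at which all such flows are $\frac V2$-relatively log-concave. Moreover $\tau_*<1/24$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:logconcave}.
\end{proof}

For smooth data, the propagation of a given modulus of log-concavity is \cite[Theorem 4.1]{AC}. A modulus of hyperbolic tangent type appears for the free heat flow in \cite{Conforti}. The point of (a) is that the two-point solution supplies a modulus for all inputs at once.

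\begin{theorem}\label{thm:convex}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the support of $\mu_0$ have diameter $d<\infty$, which is automatic if $\Omega$ is bounded. Then $I(X_0;X_t)$ is finite for $t>0$, and it is convex on the set of positive times
\[
t\geqslant\min\{d^2/8,\ \tau_*D^2\}.
\]
More precisely, let $\kappa$ be continuous on $(0,\infty)$ with $-\nabla^2\log\gamma_t\succeq\kappa(t)\Id$ for all $t>0$. Then, for $0<s<t$,
\begin{equation}\label{eq:J}
I(X_0;X_s)-I(X_0;X_t)=\int_s^tJ(u)\,du,\qquad
J(t)\leqslant e^{-4\int_s^t\kappa(u)du}J(s).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:convex}.
\end{proof}

\begin{remark}
Suppose $\Omega=\R^N$ and $\nabla^2c\succeq\frac{\alpha^2}2\Id$ with $\alpha>0$. Then $\bar c(r)=\alpha^2r^2/4$ is a model, and Mehler's formula in Theorem \ref{thm:logconcave}(a) gives
\[
\kappa(t)=\frac\alpha2\coth(\alpha t)-\frac{\alpha^2d^2}{16\sinh^2(\alpha t)} .
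\]
So mutual information is convex once $\sinh(2\alpha t)\geqslant\alpha d^2/4$. For the OU flow itself, \cite[Theorem 2]{WJOU} requires $\sinh(2\alpha t)\geqslant\alpha d^2$.
\end{remark}

\begin{remark}\label{rem:wait}
A waiting time of order $D^2$ is necessary, for the reason observed in \cite{WJheat} for the heat flow. On the interval, let $X_0$ be uniform on $\{\pm D/4\}$. The probability of crossing the origin by time $t$ vanishes faster than any power of $t$ as $t\to0$, so Fano's inequality gives $I(X_0;X_t)=\log2-o(t)$. Since $I(X_0;X_t)\to0$ as $t\to\infty$, it is not convex on $(0,\infty)$. Scaling gives the order $D^2$.
\end{remark}

\subsection{The Extremal Contraction Coefficient}

For the interval model and $0\leqslant\rho\leqslant D/2$, define
\[
\eta_t(\rho)=\frac12\int_{-D/2}^{D/2}\frac{\big(\bar p_t(\rho,s)-\bar p_t(-\rho,s)\big)^2}{\bar p_t(\rho,s)+\bar p_t(-\rho,s)}\,\bar\nu(s)\,ds .
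\]
This is one minus the minimum mean square error in estimating the sign of an equiprobable input $\pm\rho$. For $\rho>0$, \eqref{eq:pbar} gives $\eta_t(\rho)\sim4\sin^2(\pi\rho/D)\,e^{-6\pi^2t/D^2}$ as $t\to\infty$.

\begin{theorem}\label{thm:sdpi}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\Omega$ be bounded. If the probability measures $\mu,\mu'$ are concentrated on a set $A\subset\Omega$ of diameter at most $2\rho\leqslant D$, then
\begin{equation}\label{eq:sdpi}
\KL(\mu'P_t\,\|\,\mu P_t)\leqslant\eta_t(\rho)\,\KL(\mu'\|\mu).
\end{equation}
For each $N$, $D$, $\rho$ and $t>0$ the constant is the best possible. In particular, for every input and all $s,t>0$,
\[
I(X_0;X_{s+t})\leqslant\eta_t(D/2)\,I(X_0;X_s).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sdpi}.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Among FP flows with convex Schr\"odinger potential on convex domains of a given diameter, the interval with a symmetric two-point input is extremal in three senses. It has the largest cross-ratios, the longest wait for relative log-concavity, and the largest contraction coefficient. When the input is unrestricted, the extremum is approached as the two points move to the ends of the interval.

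The time $\tau_*D^2$ is optimal for log-concavity. For convexity of mutual information we have shown only that its order is optimal. The proof of Theorem \ref{thm:convex} discards a nonnegative Hessian term, and the exact worst-case time remains open. Inputs with unbounded support on $\R^N$ are not covered here.

Corollary \ref{cor:gap} bounds the capacity of the channel with the optimal exponent, but not with the optimal prefactor. One may ask whether the interval maximizes the capacity once $t/D^2$ exceeds a universal constant.

\appendices

\section{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

In this appendix $a_t=g_t*a$ and $a_0=a$, and likewise for other functions. The letter $X$ denotes a controlled Brownian motion.

\subsection{The Variational Formula}

We use the following known fact \cite{Follmer,Borell,Lehec}. Let $a\geqslant0$ be bounded, Borel and not almost everywhere zero. Let $B$ be a Brownian motion in some filtration, let $\tau\leqslant T$ be a stopping time, and let $dX_u=\alpha_u\,du+\sqrt2\,dB_u$ on $[0,\tau]$, with $X_0=x$ and $\alpha$ progressively measurable. Then
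\begin{equation}\label{eq:var}
-\log a_T(x)\leqslant\E\Big[-\log a_{T-\tau}(X_\tau)+\frac14\int_0^\tau\norm{\alpha_u}^2du\Big].
\end{equation}
The equation with the \emph{optimal drift} $\alpha_u=2\nabla\log a_{T-u}(X_u)$ has a pathwise unique strong solution. This solution is continuous on $[0,T]$, satisfies $\E\int_0^T\norm{\alpha_u}^2du<\infty$, and gives equality in \eqref{eq:var}.

No regularity of $a$ is needed. Indeed, the relative entropy of the law of $X$ on $[0,T]$ with respect to that of $x+\sqrt2B$ is at most $\frac14\E\int_0^T\norm{\alpha_u}^2du$. Equality holds for F\"ollmer's process, whose law has density $a(X_T)/a_T(x)$. The case $\tau=T$ is therefore the Gibbs variational principle. The general case follows by continuing $X$ after $\tau$ with the optimal drift.

\subsection{The Exchange}

Let $f$ be either $h$ or $h(-\,\cdot)$. We run processes $X,X'$ in $\R^N$ and $S$ in $\R$, whose drifts $\alpha,\alpha',\zeta$ are optimal for $a,b,f$ respectively. Write
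\[
X=Z+Re,\qquad X'=Z-Re,\qquad R\geqslant0,\quad \norm e=1,
\]
and start from points with $R_0>0$ and $S_0>-R_0$. The noises are coupled by
\begin{equation}\label{eq:coupling}
dX=\alpha\,du+\sqrt2\,dB,\qquad
dX'=\alpha'du+\sqrt2\,(\Id-2ee^\top)dB,\qquad
dS=\zeta\,du+\sqrt2\,e^\top dB .
\end{equation}
The coefficients are locally Lipschitz for $u<T$ and $R>0$. By L\'evy's theorem each equation is driven by a Brownian motion, which we extend past the lifetime of the system by giving $e$ a fixed value. Each component thus agrees with an optimal process, which is continuous on $[0,T]$. Hence the system is defined up to and including the time
\[
\tau_0=T\wedge\inf\{u: R_u=0\ \text{or}\ S_u=-R_u\}.
\]

Put $\bar\alpha=(\alpha+\alpha')/2$, $v=(\alpha-\alpha')/2$ and $v^\perp=v-\langle v,e\rangle e$. The noise of $Re$ is parallel to $e$, so for $u<\tau_0$ It\^o's formula gives
\begin{equation}\label{eq:polar}
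dZ=\bar\alpha\,du+\sqrt2\,(\Id-ee^\top)dB,\qquad
dR=\langle v,e\rangle\,du+\sqrt2\,e^\top dB,\qquad
de=\frac{v^\perp}{R}\,du .
\end{equation}
Define the exchanged processes
\[
m=\min(R,S),\qquad M=\max(R,S),\qquad Y^\pm=Z\pm me .
\]
Since $R$ and $S$ have the same noise, $R-S$ is absolutely continuous. Therefore $m=R-(R-S)^+$ and $M=S+(R-S)^+$ contain no local time. Both have noise $\sqrt2\,e^\top dB$, and at almost every time their drifts $\zeta_m,\zeta_M$ equal $\langle v,e\rangle$ and $\zeta$ in some order. By \eqref{eq:polar},
\[
dY^+=\alpha^+du+\sqrt2\,dB,\qquad
dY^-=\alpha^-du+\sqrt2\,(\Id-2ee^\top)dB,\qquad
\alpha^\pm=\bar\alpha\pm\Big(\zeta_me+\frac mR\,v^\perp\Big).
\]
Before $\tau_0$ we have $|m|\leqslant R$, and so
\begin{align}
\norm{\alpha^+}^2+\norm{\alpha^-}^2+2\zeta_M^2
&=2\norm{\bar\alpha}^2+2\langle v,e\rangle^2+2\frac{m^2}{R^2}\norm{v^\perp}^2+2\zeta^2\notag\\
&\leqslant\norm{\alpha}^2+\norm{\alpha'}^2+2\zeta^2 .\label{eq:energy}
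\end{align}
In particular the new drifts have finite energy and the equations extend to $u=\tau_0$. If $R_{\tau_0}=0$, then $Y^\pm_{\tau_0}=Z_{\tau_0}$.

Let $(Y,Y')$ be a fixed one of the pairs $(Y^+,Y^-)$ and $(Y^-,Y^+)$, and consider the inequality
\begin{equation}\label{eq:H}
a_{T-u}(X_u)\,b_{T-u}(X'_u)\,f_{T-u}(S_u)^2\leqslant a_{T-u}(Y_u)\,b_{T-u}(Y'_u)\,h_{T-u}(M_u)^2 .
\end{equation}
\emph{If \eqref{eq:H} holds almost surely at a stopping time $\tau\leqslant\tau_0$, then it holds at $u=0$.} To see this, add the equalities \eqref{eq:var} for $(a,X)$, $(b,X')$, $(f,S)$ with weights $1,1,2$. Add the inequalities \eqref{eq:var} for $(a,Y)$, $(b,Y')$, $(h,M)$ with the same weights. By \eqref{eq:energy} and \eqref{eq:H} at $\tau$, the expectation in the first sum is at least the expectation in the second. All integrands are bounded below, so the claim follows.

\subsection{The Three Conditions}

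\emph{Condition \eqref{P3}.} For $t>0$ and $\sigma\geqslant0$,
\[
h_t(\sigma)-h_t(-\sigma)=\int_0^\infty\big(g_t(\sigma-r)-g_t(\sigma+r)\big)\big(h(r)-h(-r)\big)dr\geqslant0 .
\]

\emph{Condition \eqref{P2}.} For $y=y'$ this follows from \eqref{P3}. Otherwise take
\[
f=h(-\,\cdot),\qquad (X_0,X_0',S_0)=(y,y',\sigma),\qquad (Y,Y')=(Y^-,Y^+),\qquad\tau=\tau_0 .
\]
Since $\sigma\geqslant R_0$, we have $(Y_0,Y_0',M_0)=(y',y,\sigma)$. Thus \eqref{eq:H} at $u=0$ is \eqref{P2} for $(a_T,b_T,h_T)$. At time $\tau$ at least one of the following cases occurs.
\begin{enumerate}
\item $S=-R$. Then $(Y,Y',M)=(X,X',-S)$, and \eqref{eq:H} is an equality.
\item $R=0<S$. Then $X=X'=Y=Y'$ and $M=S$, and \eqref{eq:H} follows from \eqref{P3} for $h_{T-\tau}$.
\item $\tau=T$ and $-R<S\leqslant R$. Then $(Y,Y',M)=(Z-Se,Z+Se,R)$, and \eqref{eq:H} is the hypothesis \eqref{P1} with $r=-S$.
\item $\tau=T$ and $S>R$. Then $(Y,Y',M)=(X',X,S)$, and \eqref{eq:H} is the hypothesis \eqref{P2}.
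\end{enumerate}
This proves \eqref{P2} for every $T>0$.

\emph{Condition \eqref{P1}.} The case $r=R$ is trivial, and the case $r=-R$ is \eqref{P2}. For $|r|<R$ take
\[
f=h,\qquad (X_0,X_0',S_0)=(z+Re,\,z-Re,\,r),\qquad (Y,Y')=(Y^+,Y^-),
\]
and $\tau=T\wedge\inf\{u:|S_u|=R_u\}\leqslant\tau_0$. Up to time $\tau$ we have $m_u=S_u$ and $M_u=R_u$, so \eqref{eq:H} at $u=0$ is \eqref{P1} for $(a_T,b_T,h_T)$. If $\tau=T$, then \eqref{eq:H} at $\tau$ is the hypothesis \eqref{P1}. If $S_\tau=R_\tau$, it is an equality. If $S_\tau=-R_\tau$, it is \eqref{P2} for $(a_{T-\tau},b_{T-\tau},h_{T-\tau})$, which has just been proved. \hfill$\square$

\section{Proofs of Lemma \ref{lem:trotter} and Theorem \ref{thm:kernel}}\label{app:kernel}

\begin{proof}[Proof of Lemma \ref{lem:trotter}]
Put $\delta=t/n$, $w=\mathbf 1_\Omega e^{-\delta c}$ and $\bar w=\mathbf 1_{(-\ell,\ell)}e^{-\delta\bar c}$. We claim that $(w,w)\lhd\bar w$. Conditions \eqref{P2} and \eqref{P3} hold because $\bar w$ is even. The left side of \eqref{P1} vanishes unless $z\pm Re\in\Omega$. In that case $z\pm re\in\Omega$ by convexity, and $R<\ell$ because $\Omega$ is open with diameter at most $2\ell$. Then \eqref{P1} is the monotonicity in Definition \ref{def:model}.

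Conditions \eqref{P1}--\eqref{P3} are preserved under products. Start from $(g_\delta*\lambda,\,g_\delta*\lambda',\,g_\delta*\bar\lambda)$, multiply by $(w,w,\bar w)$, convolve with $g_\delta$, and perform these two steps $n-1$ times in all. By Lemma \ref{lem:exchange}, the conclusion holds with $k_t$ replaced by
\[
k_t^{(n)}(x,y)=g_t(x-y)\,\E\prod_{j=1}^{n-1}w(\xi_{j\delta}),
\]
and with $\bar k_t$ replaced in the same way.

If the bridge $\xi$ stays in $\Omega$, the product tends to $e^{-\int_0^tc(\xi_u)du}$. If it leaves $\overline\Omega$, the product is zero for large $n$. The remaining event has probability zero, since a Brownian path that reaches $\partial\Omega$ immediately crosses a supporting hyperplane. The products are uniformly bounded because $c$ is bounded below. Hence $k_t^{(n)}\to k_t$ pointwise and boundedly on $\Omega\times\Omega$, and the same holds in the model. Dominated convergence completes the proof.
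\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $\norm{x-x'}\leqslant2\rho<2\ell$, and put $a=g_\delta(\cdot-x)$, $b=g_\delta(\cdot-x')$ and $h=g_\delta(\cdot-\rho)$. Then
\[
\frac{d}{dr}\log\frac{a(z+re)\,b(z-re)}{h(r)^2}=\frac{\langle e,x-x'\rangle-2\rho}{2\delta}\leqslant0,
\]
which gives \eqref{P1}. For $\norm{y-y'}\leqslant2\sigma$,
\[
\log\frac{a(y)\,b(y')}{a(y')\,b(y)}=\frac{\langle x-x',y-y'\rangle}{2\delta}\leqslant\frac{2\rho\sigma}{\delta}=2\log\frac{h(\sigma)}{h(-\sigma)},
\]
which gives \eqref{P2} and \eqref{P3}. By Lemma \ref{lem:trotter}, the functions $k_t(x,\cdot)$, $k_t(x',\cdot)$, $\bar k_t(\rho,\cdot)$ satisfy \eqref{P1} and \eqref{P2}. Condition \eqref{P2} is part (a).

For (b), note that $G(-r,-r')=G(r,r')$, so we may assume $r\geqslant0$. Condition \eqref{P1} with $x=z+re$, $x'=z-re$ and $\rho=r$ gives $G(r,R')\leqslant G(r,r')$. Since the kernels are symmetric, the same argument in the first variable gives $G(R,R')\leqslant G(r,R')$.
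\end{proof}

\section{Proof of Theorem \ref{thm:logconcave}}\label{app:logconcave}

In each part of the theorem, the solutions $k_t(x,y)/\psi(x)$ are locally bounded in $(t,y)\in(0,\infty)\times\Omega$, uniformly for $x$ in the support of $\mu_0$. This follows from \eqref{eq:FK} if the support is compact in $\Omega$, and from Corollary \ref{cor:gap} otherwise. By interior parabolic estimates, $\gamma_t$ is a smooth positive solution of $\partial_t\gamma=\Delta\gamma-c\gamma$.

\emph{Part (a).} The measure $\lambda=\mu_0/\psi$ is finite. Put $a=b=g_\delta*\lambda$ and
\[
h(r)=g_\delta(r-\rho)+g_\delta(r+\rho)\ \propto\ e^{-r^2/4\delta}\cosh\frac{\rho r}{2\delta}.
\]
Conditions \eqref{P2} and \eqref{P3} are trivial. Let $Q_r$ be the probability measure proportional to $g_\delta(z+re-x)\lambda(dx)$. On the support of $\lambda$, the function $\langle e,x\rangle$ has oscillation at most $2\rho$. So for $r\geqslant0$ the function $\log(dQ_r/dQ_{-r})=r\langle e,x\rangle/\delta+\text{const}$ has oscillation at most $2\rho r/\delta$. By Lemma \ref{lem:tanh},
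\[
\frac d{dr}\log\big[a(z+re)\,a(z-re)\big]
=-\frac r\delta+\frac1{2\delta}\int\langle e,x\rangle\,d(Q_r-Q_{-r})
\leqslant-\frac r\delta+\frac\rho\delta\tanh\frac{\rho r}{2\delta}
=2(\log h)'(r).
\]
Both $a(z+re)a(z-re)$ and $h(r)$ are even in $r$, so \eqref{P1} holds. Lemma \ref{lem:trotter} gives \eqref{eq:modulus}. Expanding to second order at $r=0$ gives the Hessian bound.

\emph{Part (b).} Apply (a), with the line model and $\rho=d/2$, to the normalized restrictions of $\mu_0$ to an increasing sequence of compact sets exhausting $\Omega$. Property \eqref{eq:modulus} is unaffected by normalization and passes to the limit by monotone convergence. Here $\bar\gamma_t(r)\propto e^{-r^2/4t}\cosh(\rho r/2t)$, which gives the stated constant.

\emph{Part (c).} In the interval model, $\bar\gamma_t(r)$ is proportional to $\cos(\omega r)\,[\bar p_t(\rho,r)+\bar p_t(-\rho,r)]$. For a compactly supported input, let $\rho\uparrow\ell$ in (a). Then exhaust $\Omega$ as in (b). By \eqref{eq:pbar}, property \eqref{eq:modulus} holds for every input with
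\begin{equation}\label{eq:gammabar}
\bar\gamma_t(r)=\sum_{n\geqslant0}(-1)^n(2n+1)\,e^{-(2n+1)^2\omega^2t}\cos\big((2n+1)\omega r\big).
\end{equation}
Jacobi's identity $\sum_{n\geqslant0}(-1)^n(2n+1)q^{n(n+1)/2}=\prod_{n\geqslant1}(1-q^n)^3$, with $q=e^{-8\omega^2t}$, gives
\[
\bar\gamma_t(0)=e^{-\omega^2t}\prod_{n\geqslant1}\big(1-e^{-8n\omega^2t}\big)^3 .
\]
Since $\bar\gamma_t$ solves the heat equation,
\[
-\frac{\bar\gamma_t''(0)}{\bar\gamma_t(0)}=-\partial_t\log\bar\gamma_t(0)
=\omega^2\Big(1-24\sum_{n\geqslant1}\frac{n}{e^{8n\omega^2t}-1}\Big),
\]
which is \eqref{eq:E2}.

For optimality, take the box $(-\ell',\ell')\times(-\varepsilon,\varepsilon)^{N-1}$ of diameter $D$, constant $c$, and $\mu_0$ uniform on the two points $(\pm\rho,0,\dots,0)$. Then $\gamma_t$ factorizes, and its first factor is the two-point solution on $(-\ell',\ell')$. The eigenfunction series converge together with their derivatives. So $-\partial_1^2\log\gamma_t(0)$ tends to the constant in \eqref{eq:E2} as $\rho\uparrow\ell'$ and then $\varepsilon\downarrow0$.

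Finally, the transformation law of $E_2$ \cite{Zagier} reads $\mathcal E(v)=\frac{6}{\pi v}-v^{-2}\mathcal E(1/v)$. Since $\mathcal E<1$, this gives $\mathcal E(\pi/6)>0$, that is, $\tau_*<1/24$. \hfill$\square$

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

We use the pointwise form of the second derivative formula of \cite{ZFGW}. Theorem \ref{thm:kernel} supplies the bound needed to integrate it without assumptions on $\partial\Omega$ or on decay at infinity.

Fix $x$ in the support of $\mu_0$ and put $\phi_t=\imath_t(x,\cdot)$. By \eqref{eq:CR} for the line model,
\[
k_t(x,y)\,k_t(x',y')\leqslant e^{d\norm{y-y'}/2t}\,k_t(x,y')\,k_t(x',y)
\]
for all $x'$ in the support. Integrating against $\mu_0(dx')/\psi(x')$ gives $\phi_t(y)-\phi_t(y')\leqslant d\norm{y-y'}/2t$, that is,
\begin{equation}\label{eq:lip}
\norm{\nabla\phi_t}\leqslant\frac d{2t}.
\end{equation}
Jensen's inequality gives $\int\phi_t\,d\mu_t\leqslant0$. Hence $I(X_0;X_t)\leqslant\frac d{2t}\E\Vert X_t-\tilde X_t\Vert$, where $\tilde X_t$ is an independent copy of $X_t$. This is finite if $\Omega$ is bounded. If $\Omega=\R^N$, it is finite because $k_t(x,y)\leqslant e^{-t\inf c}g_t(x-y)$, $\psi\in L^2$, and $\psi$ is bounded below on the support of $\mu_0$.

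Let $\mathcal L_t=\Delta+2\nabla\log k_t(x,\cdot)\cdot\nabla$. Both $\log k_t(x,\cdot)$ and $\log\gamma_t$ solve $\partial_tF=\Delta F+\norm{\nabla F}^2-c$. Subtracting these equations and then differentiating gives
\begin{align}
(\mathcal L_t-\partial_t)\,\phi_t&=\norm{\nabla\phi_t}^2,\label{eq:first}\\
(\mathcal L_t-\partial_t)\norm{\nabla\phi_t}^2
&=2\norm{\nabla^2\phi_t}_{\mathrm{HS}}^2-4\,(\nabla\phi_t)^\top(\nabla^2\log\gamma_t)\,\nabla\phi_t
\ \geqslant\ 4\kappa(t)\norm{\nabla\phi_t}^2 .\label{eq:second}
\end{align}
Given $X_0=x$ and $X_t=y$, the variable $X_s$ has density $k_s(x,\cdot)\,k_{t-s}(\cdot,y)/k_t(x,y)$. Thus, given $X_0=x$, the reversed process $(X_{t-u})_{0\leqslant u\leqslant t-s}$ is a Doob transform that stays in $\Omega$ and has generator $\mathcal L_{t-u}$.

Apply It\^o's formula to $\phi_{t-u}(X_{t-u})$. By \eqref{eq:lip} the stochastic integral is a martingale. So \eqref{eq:first}, averaged over $x\sim\mu_0$, gives the identity in \eqref{eq:J}. By \eqref{eq:second} and \eqref{eq:lip}, the process
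\[
e^{-4\int_{t-u}^t\kappa}\,\norm{\nabla\phi_{t-u}(X_{t-u})}^2
\]
is a bounded local submartingale, hence a submartingale. Comparing its expectations at $u=0$ and $u=t-s$ gives the inequality in \eqref{eq:J}.

Take $\kappa$ to be the bound in Theorem \ref{thm:logconcave}(b), or the larger of the bounds in (b) and (c) if $\Omega$ is bounded. Then $\kappa(t)\geqslant0$ for $t\geqslant\min\{d^2/8,\tau_*D^2\}$. On that range $J$ is nonincreasing, so mutual information is convex. \hfill$\square$

\section{Proof of Theorem \ref{thm:sdpi}}\label{app:sdpi}

We use the interval model. Put
\[
\mathsf m(r)=\frac{\bar p_t(\rho,r)-\bar p_t(-\rho,r)}{\bar p_t(\rho,r)+\bar p_t(-\rho,r)}=\tanh\frac{\Theta_t(\rho,r)}4 .
\]
This function is odd, and $\bar P_t\mathsf m(\rho)=\eta_t(\rho)$. One-dimensional diffusion kernels are totally positive of order two \cite{KM}: $\bar p_u(r,s)\bar p_u(r',s')\geqslant\bar p_u(r,s')\bar p_u(r',s)$ for $r\geqslant r'$ and $s\geqslant s'$. Hence $\mathsf m$ and all the functions $\bar P_u\mathsf m$ are nondecreasing.

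\emph{The backward channel.} Let $X_0\sim\mu$. For bounded $f$ on $A$ put $P^*f(y)=\E[f(X_0)\mid X_t=y]$. By \eqref{eq:CR}, the log-likelihood ratio of the posteriors at $y$ and $y'$ has oscillation at most $\Theta_t(\rho,\norm{y-y'}/2)$ on $A$. Lemma \ref{lem:tanh} gives
\begin{equation}\label{eq:back}
|P^*f(y)-P^*f(y')|\leqslant\mathsf m\big(\norm{y-y'}/2\big)\osc_Af .
\end{equation}

\emph{The forward channel.} This step is the coupling form \cite{GLL} of the modulus of continuity estimate in \cite{AC}. Apply \eqref{eq:modulus} with \eqref{eq:gammabar} to the input $\nu$, for which $\gamma_t=\psi$ at all times, and let time tend to infinity. We find that $\psi(z+re)\psi(z-re)/\cos^2(\omega r)$ is nonincreasing, that is,
\[
\tfrac12\big\langle\nabla V(z+re)-\nabla V(z-re),\,e\big\rangle\geqslant2\omega\tan(\omega r).
\]
Couple two FP diffusions started at $x,x'\in A$ by reflection, as in the first two equations of \eqref{eq:coupling}, and let them coincide after they meet. Until then their half-distance $R_u<\ell$ has drift at most $-2\omega\tan(\omega R_u)$, by \eqref{eq:polar}. The function $\bar P_{t-u}\mathsf m$ is bounded, nondecreasing and zero at the origin, and it solves the backward equation of the model. So $\bar P_{t-u}\mathsf m(R_u)$ is a supermartingale, and
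\[
\E\,\mathsf m(R_t)\leqslant\bar P_t\mathsf m(R_0)\leqslant\bar P_t\mathsf m(\rho)=\eta_t(\rho).
\]
Together with \eqref{eq:back}, this shows that $\mathcal T=P_tP^*$ satisfies $\osc_A\mathcal Tf\leqslant\eta_t(\rho)\osc_Af$.

\emph{From oscillation to relative entropy.} The operator $\mathcal T$ is self-adjoint and nonnegative on $L^2(\mu)$, and it preserves means. For bounded $f$ with mean zero we have $\norm{\mathcal T^nf}_{L^2(\mu)}\leqslant\eta_t(\rho)^n\osc_Af$ for all $n$. Hence the spectral measure of $f$ is supported in $[0,\eta_t(\rho)]$. By density, $\langle f,\mathcal Tf\rangle\leqslant\eta_t(\rho)\norm f_{L^2(\mu)}^2$ for every mean-zero $f\in L^2(\mu)$. Taking $f=d\mu'/d\mu-1$ gives
\[
\chi^2(\mu'P_t\,\|\,\mu P_t)\leqslant\eta_t(\rho)\,\chi^2(\mu'\|\mu)
\]
for all $\mu,\mu'$ concentrated on $A$. As in \cite{CRS,PW}, the identity
\[
\KL(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-\beta)P+\beta Q\big)\frac{d\beta}{\beta}
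\]
then gives \eqref{eq:sdpi}. The bound on mutual information follows by taking $A=\Omega$, $\mu'=P_s(x,\cdot)$ and $\mu=\mu_s$, and averaging over $x\sim\mu_0$.

\emph{Optimality.} On the interval, let $0<\rho<\ell$, let $\mu$ be uniform on $\{\pm\rho\}$, and let $\mu'$ give these points the masses $(1\pm\varepsilon)/2$. The output likelihood ratio is $1+\varepsilon\mathsf m$. As $\varepsilon\to0$, the ratio of the two relative entropies therefore tends to $\int\mathsf m^2\,d(\mu\bar P_t)=\eta_t(\rho)$. The case $\rho=\ell$ follows by continuity, and thin boxes give the same limit in every dimension. \hfill$\square$

\end{document}
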